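# Linear-Chain Conditional Random Fields with Diverging Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

When the weights of a finite Linear-Chain Conditional Random Field (L-CRF) are scaled up to infinity, the labels become uniformly distributed over the Viterbi labelings. We determine what happens for L-CRFs on infinite sequences. For ergodic, finitely valued observations and $\ell$ labels, the limit points form a compact connected subset of a simplex with at most $\ell$ vertices. Apart from finite dimension, there is no further restriction on their shape, even for i.i.d. observations. For every $m$ we construct a single L-CRF, with one integer-valued feature function and four observation symbols, which realizes every non-empty compact connected set of distributions on $m$ labels. Each such set occurs for a dense set of values of one observation probability. For a fixed rational observation distribution, existence of the limit is undecidable, and in fact $\Pi_3$-complete. In particular, the zero-temperature convergence theorem for one-dimensional finite-range models fails under finitely valued i.i.d. disorder.

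## 1 INTRODUCTION

Conditional Random Fields (Lafferty et al., 2001) give a labeling of an observation sequence a probability proportional to the exponential of a weighted sum of features. Sinn and Poupart (2011) extended the linear-chain model to infinite sequences and proved consistency of Maximum Likelihood estimates on compact parameter spaces. Sinn and Chen (2012, 2013) added unbounded features and central limit theorems. Throughout this theory the weights are finite.

Here we ask what lies at the boundary of the parameter space: *does the infinite L-CRF with weights $s\boldsymbol\lambda$ converge as $s\to\infty$?* Weights diverge in this way when the training data are separable, and when sampling is sharpened towards Viterbi decoding. For finite sequences the answer is trivially yes. For infinite sequences we show that it is no, and we characterize the sets of limit points that occur (Theorems 1, 4 and 5).

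In physical terms, $1/s$ is a temperature and the observations are quenched disorder. Without disorder, one-dimensional models with finitely many states and finite range always converge (Brémont, 2003; Leplaideur, 2005). The counterexamples we know of use continuous spins (van Enter and Ruszel, 2007), infinite range (Chazottes and Hochman, 2010), or dimension at least two (Chazottes and Hochman, 2010; Chazottes and Shinoda, 2020; Barbieri et al., 2022). Closest to our results are Gayral et al. (2023), who characterize limit sets and prove undecidability in dimension two, and Gayral and Sablik (2025), who change the limit set by small perturbations of the potential. Their constructions rest on aperiodic tilings, which do not exist on a chain. For disordered chains, Derrida and Hilhorst (1983) found oscillations in a vanishing correction to the free energy. We obtain arbitrary oscillations of the distribution itself, with nearest-neighbour interactions, finitely many labels and finitely valued i.i.d. disorder.

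Sec. 2 fixes the notation. Sec. 3 derives the constraints on limit points and a sufficient condition for convergence. Sec. 4 builds L-CRFs whose labels are governed by rare observation words, which already gives a divergent example. In Sec. 5 we make these words carry out arbitrary computations and deduce the main results. Sec. 6 lists open problems.

## 2 PRELIMINARIES

Let $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ be the observations, with values in $\mathcal X$, and $\boldsymbol Y=(Y_t)_{t\in\mathbb Z}$ the labels, with values in $\mathcal Y=\{1,\dots,\ell\}$. We always assume:

**(A1)** $\mathcal X$ is finite, and $\boldsymbol X$ is stationary and ergodic with law $P_{\boldsymbol X}$.

State features can be absorbed into transition features, so the model is specified by the *score* $g(x,i,j)=\boldsymbol\lambda^T\boldsymbol f(x,i,j)$. For $s\ge0$, let $M_s(x)$ be the matrix with entries $e^{sg(x,i,j)}$. The finite L-CRF on $[-n,n]$ is

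$$P_s^{(n)}(y_{-n},\dots,y_n\mid\boldsymbol x)\ \propto\prod_{t=-n+1}^{n}M_s(x_t)(y_{t-1},y_t).$$

By Theorem 2 and Corollary 1 of Sinn and Poupart (2011), its marginals converge for every $\boldsymbol x$ as $n\to\infty$, and the resulting joint law $P_s$ of $(\boldsymbol X,\boldsymbol Y)$ is stationary. We need the following standard description of this law. Put $R=\max g-\min g$.

**Lemma 1.** *(i) For $a<b$, the law of $(Y_a,\dots,Y_b)$ under $P_s(\cdot\mid\boldsymbol x)$ is proportional to*

$$u(y_a)\prod_{t=a+1}^bM_s(x_t)(y_{t-1},y_t)\;v(y_b),$$

*where $u$ and $v$ are positive vectors, each with ratios of entries at most $e^{sR}$.*

*(ii) On events depending on $Y_{-k},\dots,Y_k$, with $k\le n$, the laws $P_s(\cdot\mid\boldsymbol x)$ and $P^{(n)}_s(\cdot\mid\boldsymbol x)$ differ by at most $2(1-e^{-sR})^{n-k}$.*

*Proof.* For $P_s^{(n)}$ with $n$ large, (i) follows by summing over the labels outside $[a,b]$. Now normalize $u,v$ and pass to a convergent subsequence.

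A law as in (i) is a Markov chain whose transition matrices do not depend on $u$. The rows of each transition matrix dominate $e^{-sR}$ times a common probability vector. So, on $[-n,n]$, replacing $u$ by the all-ones vector $\boldsymbol 1$ changes the probabilities in (ii) by at most $(1-e^{-sR})^{n-k}$. Reversing time gives the same bound for $v$. □

By (ii), $s\mapsto P_s$ is weakly continuous. Hence the *limit set*

$$\mathcal L=\bigcap_{s_0\ge 0}\overline{\{P_s:s\ge s_0\}}$$

is non-empty, compact and connected. The family $P_s$ converges if and only if $\mathcal L$ is a single point.

Let $\Delta_m$ be the set of probability vectors on $\{1,\dots,m\}$. For $q\in\Delta_m$, let $\Pi_q$ be the law under which $\boldsymbol X$ has law $P_{\boldsymbol X}$ and, independently, $\boldsymbol Y$ is the constant sequence $j$ with probability $q(j)$. For $\mathcal K\subset\Delta_m$, write $\Pi_{\mathcal K}=\{\Pi_q:q\in\mathcal K\}$.

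## 3 LIMIT POINTS FOR ERGODIC OBSERVATIONS

We first show that $\mathcal L$ is finite-dimensional. This is the counterpart for L-CRFs of the bound of Petersen et al. (2003) on the number of ergodic measures of maximal relative entropy.

**Theorem 1.** *There are $k\le\ell$ ergodic laws $\mu_1,\dots,\mu_k$ of $(\boldsymbol X,\boldsymbol Y)$, each with marginal $P_{\boldsymbol X}$, whose convex hull contains $\mathcal L$. For almost every $\boldsymbol x$, the distributions $\mu_i(Y_0\in\cdot\mid\boldsymbol X=\boldsymbol x)$ have disjoint supports.*

*Proof.* Let $\mathcal M$ be the compact convex set of stationary joint laws with marginal $P_{\boldsymbol X}$. By (A1), its extreme points are ergodic. For $\mu\in\mathcal M$, put $\mathcal E(\mu)=E_\mu\, g(X_1,Y_0,Y_1)$ and

$$h(\mu)=\lim_{n\to\infty}\tfrac1nH_\mu(Y_1,\dots,Y_n\mid\boldsymbol X)=H_\mu(Y_1\mid Y_0,Y_{-1},\dots,\boldsymbol X).$$

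This is the entropy rate of $\mu$ minus that of $P_{\boldsymbol X}$, so $h$ is affine and upper semicontinuous. By Lemma 1(i),

$$\log P_s(y_0,\dots,y_n\mid\boldsymbol x)=s\sum_{t=1}^ng(x_t,y_{t-1},y_t)-\log Z_{s,n}(\boldsymbol x)+O(1),$$

where $Z_{s,n}$ is the partition function and the error is at most $2sR$. Non-negativity of relative entropy now shows that $P_s$ maximizes $h+s\mathcal E$ on $\mathcal M$.

Since $0\le h\le\log\ell$, every limit point maximizes $\mathcal E$. Moreover, $h(P_s)\ge h(\mu)$ for every maximizer $\mu$ of $\mathcal E$. Thus $\mathcal L$ lies in the set $\mathcal G$ of laws that maximize $h$ among the maximizers of $\mathcal E$. This set is a compact face of $\mathcal M$.

Under any $\mu\in\mathcal G$, the labels form a Markov chain given $\boldsymbol X$. To see this, let $\mu'$ be the conditionally Markov law with the same conditional distributions of all pairs $(Y_t,Y_{t+1})$. Then $\mathcal E(\mu')=\mathcal E(\mu)$ and

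$$h(\mu')=H_\mu(Y_1\mid Y_0,\boldsymbol X)\ge h(\mu).$$

Equality must hold, and equality is the Markov property of $\mu$.

Now take distinct extreme points $\mu_1,\dots,\mu_k$ of $\mathcal G$. Draw $I$ uniformly from $\{1,\dots,k\}$ and draw $(\boldsymbol X,\boldsymbol Y)$ from $\mu_I$. The resulting law belongs to $\mathcal G$. By the ergodic theorem, $I$ is almost surely a function of $(X_t,Y_t)_{t\le0}$, and also a function of $(X_t,Y_t)_{t\ge0}$. By the Markov property, $I$ is conditionally independent of itself given $(\boldsymbol X,Y_0)$. It is therefore a function of $(\boldsymbol X,Y_0)$.

All $\mu_i$ have the same $\boldsymbol X$-marginal, so the supports in the statement are disjoint and $k\le\ell$. The Krein–Milman theorem completes the proof. □

One consequence is that a *barrier*, a notion from Viterbi decoding (Lember and Koloydenko, 2008), forces convergence.

**Corollary 1.** *Suppose there are a word $x_1\cdots x_n$ of positive probability, a position $0<t<n$ and a label $j$ with the following property: for all $y_0,y_n$, every maximizer of $\sum_{i=1}^ng(x_i,y_{i-1},y_i)$ over $y_1,\dots,y_{n-1}$ has $y_t=j$. Then $P_s$ converges.*

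*Proof.* Given $\boldsymbol X$, $Y_0$ and $Y_n$, the intermediate labels concentrate on the maximizers as $s\to\infty$. So every limit point has $Y_t=j$ almost surely on the event that the word occurs at positions $1,\dots,n$. The same holds for each $\mu_i$ that has a positive coefficient in some limit point. By disjointness of the supports, there is only one such $\mu_i$. □

## 4 L-CRFs DRIVEN BY RARE WORDS

From now on we use the following observations.

**(A2)** The $X_t$ are i.i.d. and take the values $\mathtt a,\mathtt b,\mathtt c,\#$ with probabilities $\theta/3$, $(1-\theta)/3$, $1/3$, $1/3$, where $0<\theta<1$.

A word $w$ over $\Sigma=\{\mathtt a,\mathtt b,\mathtt c\}$ between consecutive symbols $\#$ has the distribution

$$\nu(w)=3^{-|w|-1}\chi(w),\qquad\chi(w)=\theta^{|w|_{\mathtt a}}(1-\theta)^{|w|_{\mathtt b}},$$

where $|w|_x$ counts the letters $x$ in $w$. We write $\varepsilon=e^{-s}$.

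### 4.1 Construction

A *path count* is a function giving, for each $w\in\Sigma^*$, the number of accepting paths for $w$ in a fixed nondeterministic finite automaton. Sums of path counts are path counts. Allowing positive integer weights on transitions gives the same class, since a weight can be replaced by copies of the target state.

Let $N_1,\dots,N_m$ and $S$ be path counts with all $N_j\ge1$. For every pair $i,j\le m$, take a separate automaton counting $N_j+1_{\{i=j\}}S$, and say that its states have *entry* $i$ and *exit* $j$. Add $m$ *plain* states $1,\dots,m$. The plain state $j$ is initial and final, has entry and exit $j$, and loops on every letter of $\Sigma$. All these states together form the label set $\mathcal Y$.

Let $\ell=|\mathcal Y|$ and fix an integer $K\ge4+6\log\ell$. For $x\in\Sigma$, set $M_s(x)(y,y')=1$ if $y\to y'$ is a transition on $x$, and $M_s(x)(y,y')=\varepsilon^K$ otherwise. Set $M_s(\#)=FG$, with an $\ell\times m$ matrix $F$ and an $m\times\ell$ matrix $G$ defined as follows.

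- $F(y,j)=1$ if $y$ is final with exit $j$. Otherwise $F(y,j)=\varepsilon^K$.
- $G(i,y)=0$ unless $y$ has entry $i$. In that case $G(i,y)$ is $1$ if $y$ is plain, $\varepsilon$ if $y$ is any other initial state, and $\varepsilon^K$ otherwise.

Each column of $G$ has exactly one non-zero entry, so all entries of $FG$ are powers of $\varepsilon$. We have therefore defined an L-CRF with an integer-valued score $g\le0$. The score is computable from the automata and does not depend on $\theta$.

### 4.2 The Distribution of the Labels

Put

$$Z(w)=1+\varepsilon S(w)+\varepsilon\sum_jN_j(w),\qquad p_j(w)=\frac{\varepsilon N_j(w)}{Z(w)},\qquad r_j=\sum_w\nu(w)p_j(w),$$

and let $p=\sum_jp_j$ and $r=\sum_jr_j$. The next theorem says that the model behaves as if each word $w$ reset the label to $j$ with probability $p_j(w)$.

**Theorem 2.** *Suppose that* (A2) *holds. Then $P_s(Y_0=Y_1=j)-r_j/r\to0$ for every $j\le m$. Consequently $\mathcal L=\Pi_{\mathcal K}$, where $\mathcal K$ is the set of limit points of $(r_1,\dots,r_m)/r$ as $s\to\infty$.*

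*Proof.* For $|w|=n$, let $B(w)=GM_s(w_1)\cdots M_s(w_n)F$, and expand its entries as sums over label paths. The paths without a factor $\varepsilon^K$ contribute $Z(w)Q(w)$, where $Q(w)$ is the stochastic matrix

$$Q(w)=(1-p(w))I+\boldsymbol 1\,(p_1(w),\dots,p_m(w)).$$

All entries of $Z(w)Q(w)$ are at least $\varepsilon$, and the remaining paths contribute at most $\ell^{n+1}\varepsilon^K$. Hence, entrywise,

$$Z(w)Q(w)\le B(w)\le(1+\ell^{n+1}\varepsilon^{K-1})\,Z(w)Q(w).\tag{1}$$

Cut $\boldsymbol X$ into blocks $\#W_k$, $k\in\mathbb Z$, with time $0$ in block $0$. The words $W_k$ with $k\ne0$ are i.i.d. with law $\nu$. Let $L=\lceil\varepsilon^{-2}\rceil$. Since $\nu(|w|\ge n)=(2/3)^n$ and $6\log(3/2)>2$, with probability tending to one we have $|W_k|\le6s$ for all $|k|\le L$. We work on this event. Each error factor in (1) is then at most $1+\ell\varepsilon^3$, so their product is $1+O(\varepsilon)$.

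By Lemma 1(i), the conditional law of the labels on these blocks has the normalizing constant $u^TB(W_{-L})\cdots B(W_L)v$, for some positive $u,v\in\mathbb R^m$. Scale $u$ to a probability vector and put

$$\alpha^T=u^TQ(W_{-L})\cdots Q(W_{-1}),\qquad\beta=Q(W_2)\cdots Q(W_L)v.$$

Keeping only the labelings that equal $j$ throughout blocks $0$ and $1$, we obtain

$$P_s(Y_0=Y_1=j\mid\boldsymbol X)\ \ge\ \frac{1-O(\varepsilon)}{Z(W_0)Z(W_1)}\cdot\frac{\min\beta}{\max\beta}\cdot\alpha(j).\tag{2}$$

The first factor tends to one almost surely.

For the second factor, note that $Z(W_L)\le\ell^{6s+1}$, so the entries of $Q(W_L)$ are at least $\varepsilon^K$ for large $s$. Multiplication by $Q(w)$ does not decrease the minimum of a vector, and it multiplies the difference between maximum and minimum by $1-p(w)$. Therefore

$$\frac{\max\beta}{\min\beta}-1\le\varepsilon^{-K}\prod_{k=2}^{L-1}(1-p(W_k)).$$

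The right side has mean $\varepsilon^{-K}(1-r)^{L-2}$. The empty word alone gives $r\ge c\varepsilon$ with $c>0$, so this mean tends to zero. Thus the second factor in (2) tends to one in probability.

Finally, whatever $u$ is,

$$\alpha(j)\ge\sum_{k=1}^Lp_j(W_{-k})\prod_{i=1}^{k-1}(1-p(W_{-i})).$$

The right side lies in $[0,1]$ and has mean $(r_j/r)(1-(1-r)^L)$. Taking expectations in (2) gives $P_s(Y_0=Y_1=j)\ge r_j/r-o(1)$. These $m$ events are disjoint and $\sum_jr_j/r=1$, so the first claim follows.

Under any limit point, $\boldsymbol Y$ is therefore constant with a value in $\{1,\dots,m\}$. The conditional law of this value given $\boldsymbol X$ is a shift-invariant function of $\boldsymbol X$, hence almost surely constant. This proves the second claim. □

**Example.** Take $m=2$ and $S=0$. Let $N_j(w)=1+100^{|w|}$ if $|w|\equiv j\pmod 2$, and $N_j(w)=1$ otherwise. Consider $\varepsilon=10\cdot100^{-k}$ with $k$ large, and measure $r_1,r_2$ in units of $\frac13(\frac23)^k$. The rate with $j\equiv k$ is at least $\frac{10}{11}\cdot\frac95-o(1)>1.6$. The other is at most $\frac65+10\sum_{i\ge1}(\frac3{200})^i+o(1)<1.4$. So $P_s(Y_0=1)$ is alternately above $8/15$ and below $7/15$, and $P_s$ has no limit.

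## 5 UNIVERSALITY OF THE LIMIT SETS

We now choose $S$ so that the dominant words encode computations. Weighted automata can compare counts (Freivalds, 1981), and this has been used to check runs of counter machines (Condon and Lipton, 1989). In our setting, however, a unit error is penalized only by a constant factor, while the number of places for errors grows with the word. Exact runs therefore need not dominate. We overcome this by storing counters in very large units and limiting the running time to about the logarithm of the unit. Small errors are then harmless, and large errors are negligible in total.

We also let the computation read the digits of $\theta$. The law of a random input serves as an oracle in a similar way in the work of Hellouin de Menibus and Sablik (2018) on cellular automata.

### 5.1 Counter Machines

A *machine* has non-negative registers $z=(z^1,\dots,z^d)$, initially $(\theta,1-\theta,0,\dots,0)$. The registers $z^3,\dots,z^d$ are *counters*. There are finitely many control states, one of them initial, and each names $m$ distinct counters as its *output*. Each control state carries one of three instructions, represented by outgoing edges:

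- *Increment.* A single edge adds $z^1+z^2$ to a counter.
- *Test and decrement.* One edge requires a counter to be zero and changes nothing. A second edge subtracts $z^1+z^2$ from that counter.
- *Query.* One edge replaces $(z^1,z^2)$ by $(2z^1,z^2-z^1)$. A second edge replaces it by $(z^1-z^2,2z^2)$.

Thus an edge $e$ has an integer update matrix $A_e$ and a test vector $\varphi_e$, which is zero if there is no test. It is *enabled* at $z$ if $A_ez\ge0$ and $\varphi_e^Tz=0$. Every edge preserves $z^1+z^2$.

Call $\theta$ *admissible* if

$$\eta:=\inf_{J\ge0}\,2^J\operatorname{dist}(2^J\theta,\mathbb Z)>0.$$

Almost every $\theta$ is admissible, by the Borel–Cantelli lemma. So is every $\theta$ whose binary digits have runs of bounded length.

For admissible $\theta$, exactly one edge is enabled at each step. We call the resulting run the *true run* and write $\bar z_t$ for its registers after $t$ steps. Its counters are integers, and after $J$ queries its first register is the fractional part of $2^J\theta$. The queries thus read the binary digits of $\theta$. A disabled edge violates its conditions by at least $1$ at a test, and by at least $\eta2^{-J}$ at the $J$th query.

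**Lemma 2.** *An algorithm with access to the digits of $\theta$ can be effectively converted into a machine with the following property. Whenever $\theta$ is admissible and the algorithm prints an infinite sequence of rational vectors $q_1,q_2,\ldots\in\Delta_m$:*

*(i) the first $T$ steps of the true run contain at most $\log_2T$ queries, for all $T\ge1$;*

*(ii) there are times $t_k$ with $t_{k+1}\ge2^{t_k}$ such that the output is a positive multiple of $q_k$ throughout $[t_k,t_{k+1})$.*

*Proof.* Counter machines can simulate any algorithm (Minsky, 1967). Use two banks of $m$ counters. Write an integer multiple of the next vector into the idle bank, and then name that bank as the output.

To slow the machine down, initialize a spare counter to a large constant. Before each original instruction, insert a routine that replaces its content $n$ by $2^{2^n}$. By repeated doubling, this takes a number of steps of order $2^{2^n}$. The original instructions are then executed at times $\tau_i$ with $\tau_1\ge2$ and $\tau_{i+1}\ge2^{\tau_i}$. Both claims follow. □

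### 5.2 Records

Fix such a machine and number its edges $1,\dots,E$. A *field* is a possibly empty word over $\{\mathtt a,\mathtt b\}$, followed by $\mathtt c$. Its *value* is the number of letters before $\mathtt c$.

A *record* is a sequence of fields of the following form. The first field has value $U$ and contains $V$ letters $\mathtt a$. The values of the remaining fields list

$$(z_0,H_0),\ e_1,\ (z_1,H_1),\ \dots,\ e_T,\ (z_T,H_T).$$

Here $T\ge1$, the edges $e_1,\dots,e_T$ form a path from the initial control state, and $z_t\in\mathbb Z_{\ge0}^d$ and $H_t\in\mathbb Z_{\ge0}$ are arbitrary. Records form a regular language. We think of $U$ as the unit and of $H_t$ as a clock that halves at each step.

The *residuals* of a record are the $(d+2)(T+1)$ coordinates of

$$z_0-(V,U-V,0,\dots,0),\qquad H_0-U,\qquad H_T,$$

$$z_t-A_{e_t}z_{t-1},\qquad\varphi_{e_t}^Tz_{t-1},\qquad H_{t-1}-2H_t\qquad(1\le t\le T).$$

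Its *cost* is $\kappa=T+\sum_\xi|\xi|$, where $\xi$ runs over the residuals. We write $n$ for its length, and put $\Gamma=4E\cdot9^{d+2}$.

**Lemma 3.** *(i) The sum of $\chi(w)$ over the records of cost $k$ is at most $\Gamma^k$. If the sum is restricted to $U\ge U_0$ and $|V-\theta U|>U^{3/4}$, it is at most $2\Gamma^ke^{-2\sqrt{U_0}}$.*

*(ii) Every record satisfies $|z_t^1+z_t^2-U|\le\kappa$ for all $t$, as well as $U\le2^T\kappa$ and $n\le c\kappa^2(U+\kappa)$. The constant $c$ depends only on the machine.*

*Proof.* The identity

$$H_0=\sum_{t=1}^T2^{t-1}(H_{t-1}-2H_t)+2^TH_T$$

shows that the residuals determine $U$, and that $U\le2^T\kappa$. Together with the edges and $V$, they determine all field values.

For cost $k$, there are at most $(2E)^k$ edge sequences. The number of vectors in $\mathbb Z^p$ with $\ell^1$-norm at most $k$ is at most $2^k(\sum_{i\in\mathbb Z}2^{-|i|})^p=2^k3^p$, and here $p\le2(d+2)k$. So there are at most $\Gamma^k$ choices of edges and residuals.

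For each choice and each $V$, summing $\chi$ over the letters gives at most $\binom UV\theta^V(1-\theta)^{U-V}$. Summing over $V$ gives the first bound in (i), and Hoeffding's inequality gives the second.

All edges preserve $z^1+z^2$, which gives the first bound in (ii). It follows that every counter is at most $T(U+\kappa)+\kappa$. Also $H_t\le U+\kappa$. There are $O(T)$ fields and $T\le\kappa$, so the bound on $n$ follows. □

Let $o_j(w)$ be the entry of $z_T$ that the last control state names as its $j$th output, and let $o(w)=\sum_jo_j(w)\le n$. Put $C=4\Gamma^2$. For records, define

$$N_j(w)=1+D^no_j(w),\qquad S(w)=D^nC^T\prod_\xi\big(C^\xi+C^{-\xi}\big).\tag{3}$$

For all other words, set $N_j=1$ and $S=0$.

**Lemma 4.** *There is an integer $D\ge81$, computable from the machine, for which $N_1,\dots,N_m$ and $S$ are path counts of effectively constructible automata.*

*Proof.* Expand the product in (3) by choosing a sign for each residual. For fixed signs, $\sum_\xi\pm\xi$ is a sum of integer contributions from the individual letters. The contribution of a letter depends only on the letter, the role of its field, the adjacent edges, and the signs of the residuals involving that field. Its absolute value is at most some integer $\gamma\ge1$ determined by the machine. Take $D=C^\gamma$.

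The automaton checks the format of the record. It guesses the next edge, or the end of the record, one configuration in advance and verifies the guess later. It chooses each sign when first needed and remembers it until last needed. Each residual involves at most two consecutive configurations, counting the first field as one, so finite memory suffices.

A letter with contribution $i$ receives the integer weight $C^{\gamma+i}$, and each edge field receives an extra factor $C$. Accepting paths correspond bijectively to choices of signs, and their weights sum to $S(w)$.

To count $D^no_j(w)$, give each letter weight $D$ and nondeterministically mark one letter $\mathtt a$ or $\mathtt b$ in the appropriate field. □

### 5.3 Simulation

**Theorem 3.** *From an algorithm as in Lemma 2 one can compute an integer-valued score $g$, independent of $\theta$, with the following property. Suppose that* (A2) *holds with $\theta$ admissible, and that the algorithm prints rational vectors $q_1,q_2,\ldots\in\Delta_m$ with $q_{k+1}-q_k\to0$. Then $\mathcal L=\Pi_{\mathcal K}$, where $\mathcal K$ is the set of limit points of $(q_k)$.*

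*Proof.* Apply Sec. 4 to the path counts (3). Put $\sigma=s/\log D$, so that $\varepsilon=D^{-\sigma}$, and let $\sigma$ be large. Constants below may depend on the machine and on $\theta$. We have

$$r_j=\sum_{\text{records }w}\omega(w)o_j(w)+O(\varepsilon),\qquad\omega(w)=\nu(w)\frac{D^{n-\sigma}}{Z(w)}.\tag{4}$$

Moreover, every record satisfies

$$D^nC^\kappa\le S(w)\le D^nC^\kappa4^{(d+2)T}.\tag{5}$$

*Step 1: a lower bound on $r$.* Take $T=\lceil\log_2\sigma\rceil+1$ and the first $T$ edges of the true run. For an integer $U\ge0$, let $V$ be a mode of the binomial distribution with parameters $U,\theta$. Then $|V-\theta U|\le1$, and $V$ has probability at least $1/(U+1)$. Set

$$z_0=(V,U-V,0,\dots,0),\qquad z_t=A_{e_t}z_{t-1},\qquad H_t=\lfloor U2^{-t}\rfloor.$$

The counters are exactly $U$ times the true ones, which are at most $T$, and $z_t^1+z_t^2=U$. So the total length $n(U)$ of these data satisfies $n(0)=O(T)$, and its increments lie between $1$ and $O(T^2)$. Choose the largest $U$ with $n(U)\le\sigma$. Then $\sigma-n(U)=O(T^2)$ and $c\sigma/T^2\le U\le\sigma$ for some $c>0$.

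A query at most doubles the maximum norm of an error in the first two registers. By Lemma 2(i), $z_t^1$ and $z_t^2$ are therefore within $T$ of $U\bar z_t^1$ and $U\bar z_t^2$. The latter are at least $U\eta/T>T$. So all entries are non-negative, and the data describe records.

These records have $H_T=0$, $\kappa\le2T$ and $o(w)\ge1$. Their total $\chi$-weight is at least $1/(U+1)$, and $Z(w)\le e^{O(T)}$ by (5). Hence

$$r\ge3^{-\sigma}\exp(-O(\log^2\sigma)).\tag{6}$$

In particular, the error $O(\varepsilon)=O(81^{-\sigma})$ in (4) is negligible compared with $r$.

*Step 2: atypical records are negligible.* By (5),

$$D^{n-\sigma}/Z(w)\le\min(D^{n-\sigma},C^{-\kappa}).$$

For $n\ge\sigma$ use the second bound. For $n<\sigma$ use the geometric mean of the two, together with $D\ge81$. In both cases,

$$\omega(w)\le\chi(w)\,3^{-\sigma}\,3^{-|n-\sigma|}\,(2\Gamma)^{-\kappa}.\tag{7}$$

Put $\Lambda=\log^3\sigma$. Call a record *typical* if

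$$\kappa\le\Lambda,\qquad n\ge\sigma/2,\qquad|V-\theta U|\le U^{3/4}.$$

By Lemma 3(ii), the first two conditions imply $U\ge\sqrt\sigma$.

Now apply (7), Lemma 3(i), and the bounds $o(w)\le n$ and $n3^{-|n-\sigma|}\le\sigma+1$. The records whose first violated condition is the first, second or third one contribute to $r$ at most $3^{-\sigma}$ times

$$O(\sigma2^{-\Lambda}),\qquad O(\sigma3^{-\sigma/2}),\qquad O\big(\sigma e^{-2\sigma^{1/4}}\big),$$

respectively. By (6), all three are negligible compared with $r$.

*Step 3: typical records follow the true run.* Fix a typical record and put $\delta=2\Lambda^2\sigma^{-1/8}$. Suppose that its first $t\ge0$ edges are those of the true run, and consider the error $z_t/U-\bar z_t$.

By Lemma 3(ii), the error in each counter is at most $(T+1)\kappa/U$. By Lemma 2(i), the error in each of the first two registers is at most $T(U^{-1/4}+\kappa/U)$. Since $T\le\kappa\le\Lambda$,

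$$\|z_t/U-\bar z_t\|_\infty\le\delta.\tag{8}$$

If $t<T$, let $e=e_{t+1}$. Since $z_{t+1}\ge0$ and all residuals are at most $\kappa$ in absolute value, (8) gives $A_e\bar z_t\ge-O(\delta)$ coordinatewise and $\varphi_e^T\bar z_t=O(\delta)$. A disabled edge violates one of its conditions by at least $\eta/T\ge\eta/\Lambda$. As $\delta\Lambda\to0$, the edge $e$ must be enabled. By induction, all edges are the true ones, and (8) holds for $t=T$.

*Step 4: the output.* By Lemma 3(ii), a typical record has $\frac12\log\sigma\le T\le\Lambda$. Define $k=k(\sigma)$ by $t_k\le\frac12\log\sigma<t_{k+1}$. Then

$$t_k\le T\le\Lambda<2^{(\log\sigma)/2}\le t_{k+2}.$$

So the true output at time $T$ is a non-zero integer vector proportional to $q_k$ or $q_{k+1}$. By (8), the vector $(o_j(w)/o(w))_{j\le m}$ is within $O(\delta)$ of one of these two, uniformly over typical records.

Combining this with (4), Step 2 and $q_{k+1}-q_k\to0$, we obtain

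$$(r_1,\dots,r_m)/r-q_{k(\sigma)}\to0.$$

The index $k(\sigma)$ tends to infinity and takes every large value. Theorem 2 completes the proof. □

### 5.4 Characterization of the Limit Sets

**Theorem 4.** *For every $m\ge2$ there are a finite label set and one integer-valued score $g$ such that, under* (A2):

*(i) for every non-empty compact connected $\mathcal K\subset\Delta_m$, the values of $\theta$ for which $\mathcal L=\Pi_{\mathcal K}$ are dense in $(0,1)$;*

*(ii) for Lebesgue-almost every $\theta$, $\mathcal L=\Pi_{\Delta_m}$.*

*Proof.* Fix a computable enumeration $v_1,v_2,\dots$ of the rational points of $\Delta_m$. Our algorithm reads the digits of $\theta$ and cuts them into pieces, ending each piece as soon as it contains $11$. A piece of length $n$ names $v_{\lfloor n/2\rfloor}$. If the successive pieces name $u_1,u_2,\dots$, the algorithm prints

$$u_k+\tfrac ik(u_{k+1}-u_k),\qquad i=0,\dots,k-1,$$

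for $k=1,2,\dots$. Consecutive differences tend to zero. Let $g$ be the score given by Theorem 3.

For uniformly distributed $\theta$, the pieces are i.i.d. and every length $n\ge2$ has positive probability. So almost surely every $v_i$ is named infinitely often. This proves (ii).

For (i), note that connectedness and compactness give, for each $n$, a closed walk in $\mathcal K$ from a fixed base point which has steps at most $1/n$ and passes within $1/n$ of every point of $\mathcal K$. Concatenate these walks and approximate their points by rational ones with errors tending to zero. This gives a sequence $u_k=v_{n_k}$ with $u_{k+1}-u_k\to0$ and limit set $\mathcal K$. Interpolation does not change this limit set.

Start with any finite string of digits, append ones until a piece ends, and continue with the pieces $(01)^{n_k}1$ for $k=1,2,\dots$. The resulting $\theta$ has bounded runs and is therefore admissible. By Theorem 3, $\mathcal L=\Pi_{\mathcal K}$. The initial string was arbitrary, so such values of $\theta$ are dense. □

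Every compact subset of a Euclidean space has an affine copy in some $\Delta_m$. So Theorems 1 and 4 give a complete answer to our question.

**Corollary 2.** *Up to affine homeomorphism, the limit sets of L-CRFs with finitely valued ergodic observations are exactly the non-empty compact connected subsets of Euclidean spaces. All of them occur with i.i.d. observations on four symbols and a single integer-valued feature function.*

This also has a consequence for training. In the models above, the constant labeling $1$ has the maximal score $0$. For training data with these labels, the likelihood is strictly increasing in the single weight, so the Maximum Likelihood estimate over $[0,s]$ is $s$. As the parameter space is enlarged, the fitted infinite model runs through the whole limit set.

The arbitrary sets in Theorem 4 are encoded in the real number $\theta$. With rational data, the only additional constraint is computability. The following is a one-dimensional counterpart of the results of Gayral et al. (2023).

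**Theorem 5.** *Suppose that* (A2) *holds with $\theta=1/3$, and consider integer-valued scores on arbitrary finite label sets.*

*(i) For $\mathcal K\subset\Delta_m$, some score has $\mathcal L=\Pi_{\mathcal K}$ if and only if $\mathcal K$ is the set of limit points of a computable sequence of rational vectors $q_k\in\Delta_m$ with $q_{k+1}-q_k\to0$.*

*(ii) The set of scores for which $P_s$ converges is $\Pi_3$-complete in the arithmetical hierarchy. In particular, it is undecidable.*

*(iii) There is a score for which $P_s$ converges and $\lim_{s\to\infty}P_s(Y_0=1)$ is not computable.*

*Proof.* (i) Since $1/3$ is admissible, sufficiency is Theorem 3. For necessity, Lemma 1(ii) lets us approximate $s\mapsto(P_s(Y_0=j))_{j\le m}$ on $[n,n+1]$, within $1/n$, by explicit rational functions of $e^{-s}$ with computable Lipschitz constants. Evaluate these approximately on sufficiently fine grids, and concatenate the results over $n$. This gives a computable rational sequence with vanishing differences and limit set $\mathcal K$. Rounding down and adding the vanishing missing mass to the last coordinate places it in $\Delta_m$.

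(ii) By Lemma 1(ii), $P_s(A)$ is computable uniformly in the score, the cylinder set $A$ and the rational number $s$. Convergence means that for all $A$ and $k$ there is an $s_0$ such that $|P_s(A)-P_{s'}(A)|\le1/k$ for all rational $s,s'\ge s_0$. This is a $\Pi_3$ condition.

Conversely, finiteness of a recursively enumerable set is $\Sigma_2$-complete (Soare, 1987). So every $\Pi_3$ statement can be effectively written as "all of $I_1,I_2,\dots$ are finite", for uniformly recursively enumerable sets $I_k$. Enumerate them with at most one new element per stage. Take $m=2$ and print $(0,1)$ at every stage. If $I_k$ receives a new element at stage $n$, also move the first coordinate from $0$ to $1/k$ and back in $2n$ equal steps. The printed sequence has vanishing differences, and it converges exactly when all $I_k$ are finite. Theorem 3 gives the reduction.

(iii) Take $m=2$, and let $q_k(1)$ be the sum of $4^{-i}$ over those $1\le i\le k$ for which the $i$th Turing machine halts within $k$ steps. This sequence converges, and its limit determines the halting set. Apply Theorem 3. □

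## 6 CONCLUSIONS

We have described the behavior of infinite L-CRFs as the weights diverge along a ray. All limit points are mixtures of at most $\ell$ ergodic laws, and a barrier word forces convergence. Without a barrier, the mixing proportions can be governed by ever rarer observation words and can trace out any compact connected set. In one fixed model, an arbitrarily small change of the observation distribution turns any such set into any other.

Our universal models use many labels and rely on exact ties between labelings, so the results do not assert divergence for typical feature functions. Two problems remain open: the smallest number of labels for which divergence is possible with finitely valued i.i.d. observations, and the smallest number, if there is one, for which convergence is undecidable.
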